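# Distance factor three is the threshold for the distance-based critical node problem with a small budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distance-based critical node problem, one deletes vertices of an undirected graph, within a budget $b$, to minimize the total cost of the pairs that remain at distance at most $k$. We determine by what factor the distance must be relaxed for the problem to become fixed-parameter tractable in $b$. For nonnegative edge weights and connection costs and positive integer deletion costs, we give a randomized algorithm that runs in time $f(b,\varepsilon)$ times a polynomial. It respects the budget, and the pairs it leaves within distance $k/(3+\varepsilon)$ cost at most $1+\varepsilon$ times the optimum for distance $k$. With any constant below 3 in place of $3+\varepsilon$, achieving any finite approximation ratio is W[1]-hard, even with hop-based distances, unit deletion costs, and 0–1 connection costs. The function $f$ is computable but very large.

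*Key words:* critical node; distance constraint; length-bounded multicut; parameterized approximation; flow augmentation; twin-width

## 1. Introduction

A handful of failures can push the parts of a network far apart without disconnecting it. The distance-based critical node problem (DCNP) of Veremyev et al. (2015) asks for the worst such failures. Salemi and Buchanan (2022) solve large hop-based instances by integer programming, with budgets between 5 and 15. Their edge-weighted road networks, where a short path may have many edges, are much harder. Those with more than 3,000 nodes were left unsolved even for $b=5$.

Since budgets are small and enumeration takes about $n^b$ steps, one would like to move $b$ out of the exponent. Exact solution is W[1]-hard, even for one pair of vertices (Golovach and Thilikos 2011). In this paper, we keep the budget exact and ask how far the distance has to be relaxed. Let $\mathrm{obj}_r(D)$ be the cost of the pairs within distance $r$ after deleting $D$, and let $\mathrm{opt}_r$ be its minimum over the sets $D$ within the budget.

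**Theorem 1.** *Consider DCNP on undirected graphs with nonnegative edge weights and connection costs and positive integer deletion costs. There is a randomized algorithm that, given $\varepsilon\in(0,1)$, returns a set $D$ within the budget such that, with probability at least $2/3$,*
$$\mathrm{obj}_{k/(3+\varepsilon)}(D)\le(1+\varepsilon)\,\mathrm{opt}_k .$$
*Its running time is $f(b,\varepsilon)$ times a fixed polynomial in the input size, where $f$ is computable.*

**Theorem 2.** *For every fixed $\alpha\in[1,3)$, it is W[1]-hard, with parameter $b$, to distinguish $\mathrm{opt}_k=0$ from $\mathrm{opt}_{k/\alpha}>0$. This holds with hop-based distances, unit deletion costs, and 0–1 connection costs.*

Theorem 1 places no bound on the number of pairs or on the number of edges in a short path. With zero edge weights, it contains a randomized form of the theorem that vertex Multicut is fixed-parameter tractable (Marx and Razgon 2014, Bousquet et al. 2018). It covers edge deletions by subdivision. By trying $b=1,2,\dots$, it also applies, with the same relaxations, to the variant proposed by Salemi and Buchanan in which the number of deletions is minimized subject to a bound on the close pairs.

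The number 3 has the same origin in both theorems. Hardness arises when a deleted vertex must block two kinds of paths that order its possible locations in unrelated ways. Unrelated orders, however, create detours: one approaches a vertex along the first kind of path, backs out along the second, and enters another vertex along the second. The detour is at most three times as long as the longer of the two approaches. Our algorithm works in a network where such detours cost nothing extra, which forces the orders to be related.

**Outline.** Section 2 gives notation, earlier work, and the results we cite. Section 3 reduces the problem to graphs with small integer weights. Section 4 proves the lemma on orders. Section 5 proves Theorem 1, and Section 6 proves Theorem 2. We conclude in Section 7.

## 2. Background and Related Work

### 2.1. Notation and Terminology

Let $G=(V,E)$ have $n$ vertices. For $D\subseteq V$, let $C_r(D)$ be the set of pairs of vertices outside $D$ whose distance in $G-D$ is at most $r$. Write $c(Q)$ for the total cost of a set $Q$ of pairs, so that $\mathrm{obj}_r(D)=c(C_r(D))$. All input numbers are rational.

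**Problem:** DCNP.
**Input:** An undirected graph with nonnegative edge weights, a cost $c_\pi\ge0$ for each pair $\pi$ of vertices, integer deletion costs $a_v\ge1$, an integer budget $b\ge 1$, and a threshold $k>0$.
**Output:** A *feasible* set $D$, meaning $\sum_{v\in D}a_v\le b$, that minimizes $\mathrm{obj}_k(D)$.

A vertex with $a_v>b$ is *undeletable*. A quantity is *bounded* if it is at most a computable function of the parameters in force. *FPT time* means a bounded factor times a fixed polynomial.

### 2.2. Earlier Algorithms

For one pair and hop-based distances, Golovach and Thilikos (2011) give an FPT algorithm when both $b$ and $k$ are parameters. With parameter $b$ alone, Bazgan et al. (2019) approximate the achievable distance within $n/2^{O(\sqrt{\log n})}$ for one pair, unit weights, and edge deletions. In polynomial time, no constant factor is possible under the Unique Games Conjecture (Lee 2017).

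For many pairs, there are algorithms under treewidth assumptions (Dvořák and Knop 2018, Etgar et al. 2026) and further integer programs for related objectives (Croella et al. 2026). We know of no earlier FPT algorithm for many pairs in general graphs with a constant distance factor. Some loss in the objective is also necessary, because the critical node problem without distances is W[1]-hard in $b$ (Hermelin et al. 2016).

The closest work in method is that of Hatzel et al. (2023), who solve Directed Multicut with three pairs by combining flow augmentation with twin-width. We follow their plan: turn cuts into positions on flow paths, then exclude large grids from the constraints that identify these positions. The two-speed network and the ladder lemma below are what make this plan work for distances.

### 2.3. Results That We Use

A *network* is a digraph with a source and a sink. Its arcs are *soft* (capacity one) or *crisp* (infinite capacity). A *cut* is a set of soft arcs that meets every source–sink path. Its *source side* is the set of nodes still reachable from the source after its removal.

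**Fact 1 (Kim et al. 2022, Theorem 3.1, for minimal cuts).** *Given a network $N$ and an integer $\lambda$, a randomized polynomial-time algorithm adds crisp arcs to $N$ with the following guarantee. For each inclusion-minimal cut $Z$ with $|Z|\le\lambda$, with probability $2^{-O(\lambda^4\log\lambda)}$, the set $Z$ is a minimum cut of the new network and its source side is unchanged.*

A relation between two linearly ordered sets is *monotone* if, after possibly reversing either order, it is closed under decreasing its coordinates. It has a *$g$-grid* if each set can be split into $g$ intervals so that all $g^2$ products of intervals meet the relation.

**Fact 2 (Hatzel et al. 2023, using Bonnet et al. 2022).** *Consider variables with finite linearly ordered domains and binary constraints, each of which is monotone or is a partial bijection with no $g$-grid. A solution can be found, if one exists, in FPT time with parameters $g$ and the numbers of variables and constraints.*

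Their statement uses downward-closed relations. Reversed orders are obtained by copying a variable, since reversal is a bijection with no 2-grid.

**Fact 3 (anti-isolation; see Pilipczuk and Wahlström 2018).** *Suppose a digraph has nodes $s,t_1,\dots,t_q$ and arc sets $Z_1,\dots,Z_q$ of size at most $\lambda$, and $t_i$ is reachable from $s$ after removing $Z_j$ exactly when $i=j$. Then $q\le2^{O(\lambda)}$.*

**Fact 4 (Vapnik and Chervonenkis 1971).** *For all $d$ and $\eta>0$ there is a computable integer $m$ with the following property. Let $z>0$, let $B$ be a finite set with $c(B)\le2z$, and let $\mathcal F$ be a set family of VC-dimension at most $d$. Let the multiset $X$ contain each element $\pi$ an independent Poisson$(mc_\pi/z)$ number of times. With probability at least $1-\eta$,*
$$\big|\,|X\cap Q|-m\,c(Q)/z\,\big|\le\eta m\quad\text{for } Q=B \text{ and all } Q=B\cap F,\ F\in\mathcal F .$$

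To obtain this Poisson form, pad $B$ to cost $2z$ with a dummy element. The sample then consists of independent draws whose number is concentrated around $2m$.

## 3. Track Graphs

This section rounds the edge weights. Rounding each edge separately would fail, because the errors add up along paths with many edges.

**Definition 1.** A *track graph* has nonnegative integer edge weights, and each component formed by its zero-weight edges is a path, possibly a single vertex. These paths are its *tracks*.

**Proposition 1.** *Given $G$, $k$, $b$, and $\theta\in(0,1/2]$, one can compute in FPT time, with parameters $b$ and $\theta$, a positive number $\delta\le\theta k$ with $k/\delta$ bounded, and a list of pairs $(H,M)$. Each $H$ is a track graph on $V$, and $M\subseteq V$. Every set of at most $b$ vertices lies in some listed $M$. Moreover, for every listed pair, every $D\subseteq M$ with $|D|\le b$, and all $u,v\notin D$:*

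1. *if $\mathrm{dist}_{G-D}(u,v)>k$, then $\delta\,\mathrm{dist}_{H-D}(u,v)>(1-\theta)k$;*
2. *if $\mathrm{dist}_{G-D}(u,v)\le k/3$, then $\delta\,\mathrm{dist}_{H-D}(u,v)\le\mathrm{dist}_{G-D}(u,v)+\theta k$.*

The proof of Proposition 1 is in the Supplement.

## 4. Ladders

The possible locations of a deleted vertex will come in ordered lists of the following kind.

**Definition 2.** A linearly ordered set of vertices of a track graph is a *$(\lambda,K)$-ladder* if there is a vertex $w$ and, for each member $x$, a walk $\Pi_x$ from $w$ to $x$ of length at most $K$ and a set $Y_x$ of at most $\lambda$ vertices, with this property:

> Let $p$ be any occurrence of a vertex on $\Pi_x$ other than the final one, and let $\ell$ be the remaining length of $\Pi_x$. Then every walk from $p$ to a member later than $x$, with no interior vertex in $Y_x$, has length greater than $3\ell$.

Walks with a single vertex count here. Every subset of a ladder is a ladder.

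**Lemma 1.** *There is a computable $g=g(\lambda,K)$ such that, if one set is a $(\lambda,K)$-ladder under two orders, then the identity relation between the two orders has no $g$-grid.*

*Proof.* Assume $\lambda,K\ge1$, and let superscripts $i\in\{1,2\}$ refer to the two ladders. Suppose there is a $g$-grid. Choosing one vertex per cell gives a square array whose rows follow the first order and whose columns follow the second.

In a sufficiently large array, any subset of fixed positive density contains a square subarray of any prescribed size (Kővári et al. 1954). We will pass to such a subarray at most $2K+1$ times. For a computable $g$, we may therefore assume that the side of the final array is a positive multiple of $3(\lambda+1)$.

*Step 1: Find where the walks diverge.* Let $I^i_x(\ell)$ be the set of vertices that $\Pi^i_x$ visits with remaining length $\ell$. It is empty or a subpath of a track. We maintain integers $\ell_i$ and vertices $o_i$ such that:

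- $o_i\in I^i_x(\ell_i)$ for every $x$ in the array;
- the *exits* $p_i(x)$ all lie on the same side of $o_i$ on its track, with $o_i$ itself allowed. Here $p_i(x)$ is the last vertex of $\Pi^i_x$ with remaining length $\ell_i$.

Initially, take $o_i$ to be the start of the walks, and pass to a subarray on which their lengths and exit sides are constant. Put $\eta=1/(40\lambda K(\lambda+1)^2)$. Suppose that, for some $i$ and $\ell<\ell_i$, a vertex $o$ lies in $I^i_x(\ell)$ for at least an $\eta$ fraction of the array. Then pass to a subarray on which this always holds, with a common exit side, and replace $(\ell_i,o_i)$ by $(\ell,o)$. This happens at most $2K$ times.

Call $\bigcup_{\ell<\ell_i}I^i_x(\ell)$ the $i$-th *petal* of $x$. When the process ends, each vertex lies in at most a $K\eta$ fraction of the $i$-th petals. By symmetry, assume $\ell_1\ge\ell_2$.

*Step 2: Compare exits.* Call an ordered pair $(x,y)$ *bad* if a petal of $y$ meets $Y^1_x\cup Y^2_x$. At most a $4\lambda K\eta$ fraction of the pairs are bad.

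If $x$ precedes $y$ in order $i$ and $(x,y)$ is not bad, then $p_i(x)$ is strictly closer to $o_i$ along the track than $p_i(y)$ is. Otherwise, $p_i(y)$ would occur on $\Pi^i_x$ with remaining length $\ell_i$. This occurrence is not the final one, since $p_i(y)=y\ne x$ when $\ell_i=0$. The end of $\Pi^i_y$ would then lead from $p_i(y)$ to $y$ with length $\ell_i$, contradicting Definition 2.

*Step 3: Build a detour.* Split the rows into thirds and the columns into $\lambda+1$ equal bands. Choose independently and uniformly an entry $x$ from the middle third and, in each band $j$, entries $y_j$ from the first third and $y'_j$ from the last third. The expected number of bad pairs among them is at most $9(\lambda+1)^2\cdot4\lambda K\eta<1$. Fix a choice with none.

By Step 2, the track segments between $p_2(y_j)$ and $p_2(y'_j)$ are disjoint for different $j$. Fix $j$ whose segment avoids $Y^1_x$. Also by Step 2, the vertex $p_1(y_j)$ has a nonfinal occurrence on $\Pi^1_x$ with remaining length $\ell_1$. Consider the walk
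$$p_1(y_j)\to y_j\to p_2(y_j)\to p_2(y'_j)\to y'_j ,$$
which follows $\Pi^1_{y_j}$, then $\Pi^2_{y_j}$ backward, then the segment, and then $\Pi^2_{y'_j}$. Its interior lies in the petals and the segment, so it avoids $Y^1_x$. Its length is $\ell_1+2\ell_2\le3\ell_1$, and $y'_j$ is later than $x$ in the first order. This contradicts Definition 2. □

## 5. The Algorithm

In Sections 5.1–5.3, $H$ is a track graph, $\kappa$ is a nonnegative integer, and $K=3\kappa+3$. The sets $C_r(D)$ refer to $H$, and the parameters are $b$, $\kappa$, and $\varepsilon$.

### 5.1. The Two-Speed Network

Given a set $W$ of *anchor* vertices and a set $X$ of *demand* pairs, we build a network $N(H,W,X)$.

For each $w\in W$, the *forward half* contains a *slow* copy, with $\sigma=3$, and a *fast* copy, with $\sigma=1$, of the following digraph. Its nodes are $(v,h)^-$ and $(v,h)^+$ for vertices $v$ and levels $0\le h\le K$. Whenever the levels are in range, it has:

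- a soft arc $(v,h)^-\to(v,h)^+$, which *belongs to* $v$;
- crisp waiting arcs $(v,h)^\pm\to(v,h+1)^\pm$;
- a crisp arc $(v,h)^+\to(v',h+\sigma\ell)^-$ for each orientation $vv'$ of each edge of weight $\ell$.

The source has a crisp arc to the node $(w,0)^-$ of the slow copy for $w$. The counterpart of a slow node or slow soft arc in the fast copy is its *twin*. Each slow node has a crisp *switch* arc to its twin.

The *backward half* is a copy of the forward half with every arc reversed and the sink in place of the source. For each $w$, each $h$, and each ordering $(u,v)$ of a demand pair, a crisp arc joins $(u,h)^+$ in the forward fast copy for $w$ to $(v,K-h)^+$ in the backward fast copy for $w$. Finally, one soft arc joins the source to the sink, only to keep flows nonempty.

Reversing all arcs and exchanging the halves maps the network to itself. We call this the *mirror* map.

**Lemma 2.** *Suppose all slow arcs of some cut belong to vertices of $D$. Then $H-D$ has no walk of length at most $K/3$ that joins a demand pair and contains an anchor.*

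*Proof.* Suppose such a walk has parts of lengths $\ell$ and $\ell'$ from an anchor to $u$ and to $v$. Follow the first part in the slow copy to $(u,3\ell)^+$. Switch, take the demand arc, and switch to the backward slow node $(v,K-3\ell)^+$. Since $3\ell'\le K-3\ell$, waiting arcs and the second part lead to the sink. This route avoids the cut. □

**Lemma 3.** *Suppose $X\cap C_K(D^*)=\emptyset$. Then there is a minimal cut $Z$, with $|Z|\le4|D^*||W|(K+1)+1$, such that each slow arc of $Z$ belongs to a vertex of $D^*$ and has its twin in $Z$.*

*Proof.* Let $F$ consist of the source–sink arc and all fast soft arcs that belong to $D^*$. A forward slow node and a backward slow node *clash* if a path with only fast interior nodes joins them and avoids $F$. Define three sets in turn:

- $T_0$ contains the backward slow nodes that reach the sink without using an arc belonging to $D^*$.
- $S$ contains the forward slow nodes reachable from the source through nodes that clash with no node of $T_0$.
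- $T$ contains the backward slow nodes that reach the sink through nodes that clash with no node of $S$.

In the last two definitions, the condition also applies to the node itself. Each forward slow starting node $(w,0)^-$ lies in $S$, since a clash with $T_0$ would join a demand pair within distance $K$ in $H-D^*$. Also $T_0\subseteq T$, and no node of $S$ clashes with a node of $T$.

Let $Z_0$ be the set of arcs inside the slow copies that leave $S$ or enter $T$. Then $Z_0\cup F$ meets every source–sink path.

Consider an arc of $Z_0$ leaving $S$. Its head clashes with $T_0$ and its tail does not. Unless it is a soft arc belonging to $D^*$, it can be imitated in the fast copy, with waiting if necessary, while avoiding $F$. Its tail would then clash too. So it is a soft arc belonging to $D^*$. The same argument applies to arcs entering $T$. Hence $Z_0\cup F$ is a cut of the stated size.

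For $e\in Z_0$ leaving $S$, travel within $S$ to its tail, cross $e$, and follow a clash to $T_0$ and then to the sink. This route meets $Z_0\cup F$ only in $e$. Switching just before $e$ gives a route that meets it only in the twin of $e$. The mirrored argument, using a clash with $S$, applies to arcs entering $T$. Thus every minimal cut $Z\subseteq Z_0\cup F$ contains $Z_0$ and its twins. □

Only slow arcs will count as deletions. The fast copies serve to produce ladders.

### 5.2. Cuts as Positions on Flow Paths

A *run with bound $\lambda$* applies Fact 1 to one of these networks and computes a maximum flow, decomposed into simple paths. We abort if its value exceeds $\lambda$. In this subsection, cuts refer to the augmented network.

A minimum cut contains exactly one soft arc of each flow path, and no other arcs. The nodes before that arc on the path are on the source side, and those after it are not.

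For a soft arc $e$ on a flow path $P$, let $R(e)$ be the set of nodes reachable from the part of $P$ before $e$ without using any soft arc of the flow. These sets grow along $P$. Choose a soft arc $e_P$ on each flow path, and call the choice *closed* if
$$R(e_P)\text{ contains no node that follows }e_{P'}\text{ on }P',\qquad\text{for all }P,P'. \tag{1}$$
For $P\ne P'$ this is a monotone constraint. For $P=P'$ it restricts a domain.

The closed choices are exactly the minimum cuts, and the source side is $\bigcup_PR(e_P)$. Indeed, this union is always reachable without the chosen arcs, so (1) is necessary. If (1) holds, the union excludes the sink and only chosen arcs leave it.

A *role* for $P$ consists of a half, an anchor, a level, and a second flow path $\bar P$. It determines, for each vertex $x$, a slow soft arc $e_x$ and its twin $\bar e_x$. For a role in the forward half, call $x$ *admissible* if:

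1. $e_x$ lies on $P$ and $\bar e_x$ lies on $\bar P$; and
2. some minimum cut $Z_x$ contains both arcs and is avoided by a path of the *original* network from the source to the tail of $e_x$.

For the backward half, use the mirrored definition.

Admissibility can be tested in polynomial time. Among the node sets whose outgoing arcs form a minimum cut containing $e_x$ and $\bar e_x$, there is a largest one if any exists. It is found by a maximum flow computation, and it suffices to search for the path inside it.

**Lemma 4.** *The admissible vertices for a role, ordered along $P$ (in reverse for the backward half), form a $(\lambda,K)$-ladder.*

*Proof.* By symmetry, consider the forward half. Let $x$ precede $y$ on $P$. The tail of $e_x$ is on the source side of $Z_y$. Because of the switch arc, so is the tail of $\bar e_x$. Hence $\bar e_x$ precedes $\bar e_y$ on $\bar P$. It follows that the tail of $\bar e_y$ is not on the source side of $Z_x$. (This way of comparing two flow paths follows Kim et al. 2022.)

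Let $\Pi_x$ be the projection to $H$ of the path in condition 2, which stays in a slow copy. Let $Y_x$ contain the vertices to which arcs of $Z_x$ belong, and let $h$ be the level of the role. A nonfinal occurrence $p$ with remaining length $\ell$ gives slow nodes $(p,h')^-$ and $(p,h'')^+$ on the source side of $Z_x$, where $h'\le h''\le h-3\ell$.

Suppose a walk from $p$ to $y$ has length at most $3\ell$ and no interior vertex in $Y_x$. Switch at $(p,h'')^+$, follow the walk in the fast copy, and wait until level $h$. If $p=y$, switch at $(p,h')^-$ and wait. Either route reaches the tail of $\bar e_y$ while avoiding $Z_x$, a contradiction. □

### 5.3. Counting the Close Pairs

We estimate the objective by sampling, which requires the following bound.

**Lemma 5.** *The family $\{C_\kappa(D):|D|\le b\}$ has VC-dimension bounded in terms of $b$ and $\kappa$.*

*Proof.* Fix a vertex $w$ and an integer $0\le h\le\kappa$. Let $B_D(w,h)$ be the ball of radius $h$ around $w$ in $H-D$, taken to be empty if $w\in D$. In a fast copy, this ball is determined by reachability after removing at most $b(K+1)$ arcs. If these balls shatter a vertex set, then they isolate each of its members. By Fact 3, their VC-dimension is at most some bounded $d_0$.

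Now suppose the sets $C_\kappa(D)$ shatter $q$ pairs. Some $D_0$ of size at most $b$ leaves none of these pairs close, so it meets every path of length at most $\kappa$ joining one of them. Such a pair $\{u,v\}$ therefore lies in $C_\kappa(D)$ exactly when $u\in B_D(w,h)$ and $v\in B_D(w,\kappa-h)$ for some $w\in D_0$ and some $h$. The Sauer–Shelah lemma gives $2^q\le(2q+1)^{d_0b(\kappa+1)}$, which bounds $q$. □

Sampling alone is not enough, because the optimum may be a tiny fraction of the total cost. We will force the close pairs into a bounded number of cheap sets, called containers, and rely on the sample only inside them.

**Proposition 2.** *Let $z>0$, and suppose some feasible $D^*$ has $c(C_K(D^*))\le z$. Suppose we are given $z$ and a set $W$ with $|W|\le b+1$ and $c(C_\kappa(W))\le2z$. Then an FPT-time algorithm finds a feasible $D$ with $c(C_\kappa(D))\le(1+\varepsilon)z$, with a probability whose reciprocal is bounded.*

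*Proof.* Put $O=C_K(D^*)$, $V_0=C_\kappa(W)$, $\lambda_0=4b(b+1)(K+1)+1$, and $m_0=\lambda_0+1$. We describe five steps, along with the events on which they succeed.

*Step 1: A first sample.* Put each pair $\pi$ in $X_0$ independently with probability $1-e^{-m_0c_\pi/z}$. Make two independent runs on $N_0=N(H,W,X_0)$ with bound $\lambda_0$.

Consider any set of slow arcs belonging to $D^*$. Say that it *exposes* $\{u,v\}$ if, after its removal and for some anchor and level $h$, the forward slow node $(u,h)^+$ is reachable from the source and the backward slow node $(v,K-h)^+$ reaches the sink. There are at most $2^{\lambda_0}$ possible sets of exposed pairs, and they do not depend on $X_0$. With probability at least
$$e^{-m_0}-2^{\lambda_0}e^{-2m_0}\ge e^{-m_0}/2,$$
the sample $X_0$ avoids $O$ and meets each such set of cost above $2z$.

Assume this event, and take the cut $Z$ of Lemma 3. Its slow arcs expose no pair of $X_0$, so the pairs they expose cost at most $2z$. Assume also that the first run succeeds for $Z$ and the second for its mirror image.

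*Step 2: Containers.* Let $P$ and $P'$ be flow paths of the first and second run, with soft arcs $e$ and $e'$. Let $V(e,e')$ contain the pairs $\{u,v\}$ such that, in the forward slow copy of some anchor and for some $h$,
$$(u,h)^+\in R(e)\quad\text{and}\quad(v,K-h)^+\in R(e').$$
This set grows with $e$ and $e'$. A *container* for $(P,P')$ is a coordinatewise maximal pair $(e,e')$ subject to $c(V(e,e'))\le2z$, together with its set $V(e,e')$. Order the containers by increasing $e$, which is the same as decreasing $e'$. There are $J\le\lambda_0^2$ pairs $(P,P')$.

Fact 1 preserves source sides. At the arcs of $Z$ and its mirror image, $V(e,e')$ therefore consists of exposed pairs and costs at most $2z$. For each $(P,P')$, fix a container that dominates these two positions, and call it *true*.

*Step 3: A second sample.* Let $\mathcal F$ consist of the sets obtained from some $C_\kappa(D)$, $|D|\le b$, by removing at most $J$ containers and possibly $V_0$. On any $q$ pairs, the containers for one $(P,P')$ have at most $(2q|W|(K+1)+1)^2$ traces, because the sets $R(e)$ along a path are nested. With Lemma 5, this bounds the VC-dimension of $\mathcal F$.

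Put $\eta=\varepsilon/(2J+4)$. Take $m$ from Fact 4 and draw the multiset $X$, using only pairs of cost at most $2z$. With probability at least $1/4$, we have $|X|\le8mn^2$ and the conclusion of Fact 4 holds for $O$, for $V_0$, and for every true container. Assume this event. Then
$$|X\cap O|\le(1+\eta)m\quad\text{and}\quad|X\cap V_0|\le3m.$$
The algorithm aborts if the bound on $|X|$ or on $|X\cap V_0|$ fails.

For each occurrence $\pi=\{u,v\}$ in $X$, attach a new *pendant* vertex $u_\pi$ to $u$ by an edge of weight one, and make $\{u_\pi,v\}$ a demand. Deleting $u_\pi$ will mean giving up this occurrence. If $\pi\in V_0$, also make $v$ an anchor, in addition to those of $W$. Call the resulting two-speed network $N_1$.

Lemma 3 applies to $N_1$ and to $D^*$ together with the pendant vertices of $X\cap O$. It gives a cut of size at most
$$\lambda_1=4(b+2m)(b+1+3m)(K+1)+1.$$
Make a third run, on $N_1$ with bound $\lambda_1$, and assume it succeeds for this cut.

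*Step 4: The constraint system.* Create $b$ ordinary groups and $\lfloor(1+\eta)m\rfloor$ pendant groups. Each group represents at most one deleted vertex. Guess at random:

- nonnegative integer costs for the ordinary groups, summing to at most $b$;
- for each flow path of the three runs, whether its cut arc is slow and, if so, its role and group.

The number of possible guesses is bounded.

Give each flow path a variable. If its arc is guessed not to be slow, the domain consists of its soft arcs that are not slow. Otherwise, the domain consists of the arcs $e_x$ of admissible vertices that fit its group. Pendant vertices fit pendant groups, and original vertices fit an ordinary group if they have the guessed cost. Give each $(P,P')$ from Step 2 a variable that chooses a container. Require that:

- (a) the choice in each run is closed;
- (b) the container chosen for $(P,P')$ dominates $(e_P,e_{P'})$;
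- (c) any two flow paths in one group choose the same vertex.

Conditions (a) and (b) are conjunctions of monotone constraints and domain restrictions. Each constraint in (c) is a partial bijection. By Lemmas 1 and 4, it has no $g(\lambda_1,K)$-grid. Here we use that attaching pendant vertices preserves ladders and that reversing an order preserves grids. Hence Fact 2 applies.

For the correct guess, the three intended cuts and the true containers form a solution. In particular, their slow arcs are admissible: Lemma 3 supplies the twins, and minimality supplies the paths in the original network.

Now take any solution, and let $D$ be the set of vertices chosen by ordinary groups. It is feasible. If $V_1,\dots,V_J$ are the chosen containers, we claim that
$$C_\kappa(D)\subseteq V_0\cup\dots\cup V_J\qquad\text{and}\qquad|X\cap C_\kappa(D)|\le(1+\eta)m. \tag{2}$$

For the inclusion, take a pair in $C_\kappa(D)\setminus V_0$. Its short path in $H-D$ meets $W$. The two parts of the path give slow routes to $(u,h)^+$ and $(v,K-h)^+$ for some $h$. These routes avoid the cuts of both runs on $N_0$. The pair thus lies in some $V(e_P,e_{P'})$, and hence in a chosen container.

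For the inequality, take an occurrence $\pi\in X\cap C_\kappa(D)$. There is a path of length at most $\kappa+1=K/3$ from $u_\pi$ to $v$ that avoids $D$ and all other pendant vertices. It contains an anchor: $v$ if $\pi\in V_0$, and a vertex of $W$ otherwise. By Lemma 2, some pendant group chose $u_\pi$. This proves (2).

*Step 5: Discard misleading containers.* Solve the system, aborting if it has no solution. If $c(C_\kappa(D))\le(1+\varepsilon)z$, return $D$. Otherwise, partition $C_\kappa(D)$ into the sets
$$Q_j=\big(C_\kappa(D)\cap V_j\big)\setminus(V_0\cup\dots\cup V_{j-1}),\qquad0\le j\le J.$$
By (2),
$$\sum_{j=0}^J\big(m\,c(Q_j)/z-|X\cap Q_j|\big)>(\varepsilon-\eta)m\ge(J+1)\eta m .$$
Find a term larger than $\eta m$. On the event of Step 3, its index is not $0$ and its container is not true. Remove that container from its variable's domain and solve again. (Abort if the index is $0$.)

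The intended solution survives every removal, and there are only polynomially many containers. So the algorithm returns a suitable set in FPT time. Conditional on the preceding steps, each assumed event has a probability whose reciprocal is bounded. □

### 5.4. Proof of Theorem 1

First we remove the need for $W$ by iterative compression (Reed et al. 2004). Let $H_i$ be the subgraph induced by the first $i$ vertices of $H$. It is a track graph, and the hypothesis on $D^*$ passes to it.

Given a suitable solution $D_{i-1}$ for $H_{i-1}$, take $W=D_{i-1}\cup\{v_i\}$. Since $H_i-W=H_{i-1}-D_{i-1}$, Proposition 2 applies. Its output can be checked, so a bounded number times $\log(2n)$ repetitions make each step fail with probability at most $1/(3n)$.

Now apply Proposition 1 with $\theta=\varepsilon/40$, and put
$$\kappa=\lfloor(1-\theta)k/(3\delta)\rfloor-1.$$
Then $\kappa$ is bounded in terms of $b$ and $\varepsilon$, and
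$$\delta K\le(1-\theta)k,\qquad\delta\kappa\ge\frac k3-\frac73\theta k\ge\frac{k}{3+\varepsilon}+\theta k. \tag{3}$$

Let $c_{\min}$ be the least positive connection cost. If there is none, the problem is trivial. For each listed $(H,M)$, make the vertices outside $M$ undeletable. Run the procedure above, with accuracy $\varepsilon/3$, for each $z=(c_{\min}/3)(1+\varepsilon/3)^j$, $j\ge0$, up to the first value exceeding the total cost. Among the outputs and the empty set, return one that minimizes $\mathrm{obj}_{k/(3+\varepsilon)}$ in $G$.

Some listed $M$ contains an optimal set $D^*$. By Proposition 1 and (3), the pairs within distance $K$ in $H-D^*$ cost at most $\mathrm{opt}_k$. Likewise, for every feasible $D\subseteq M$, each pair within distance $k/(3+\varepsilon)$ in $G-D$ is within distance $\kappa$ in $H-D$.

If $\mathrm{opt}_k>0$, some tried $z$ lies between $\mathrm{opt}_k$ and $(1+\varepsilon/3)\mathrm{opt}_k$, and $(1+\varepsilon/3)^2\le1+\varepsilon$. If $\mathrm{opt}_k=0$, the first $z$ yields a cost below $c_{\min}$, which must be zero. □

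## 6. Factors Below Three

*Proof of Theorem 2.* We reduce from Multicolored Biclique. Given a bipartite graph with left classes $A_1,\dots,A_q$ and right classes $B_1,\dots,B_q$, the task is to find a biclique with one vertex in each class. This is W[1]-hard in $q$ (see Cygan et al. 2015). We may assume that each vertex has a neighbor in every opposite class. Let $E_{ij}$ be the set of edges between $A_i$ and $B_j$.

We first build a graph $\Gamma$ with terminals $s,t$ and only zero-weight edges. For each $i$, join $s$ to $t$ by a series of *blocks*, one for each $u\in A_i$, with consecutive blocks sharing an end. The block of $u$ consists of $q$ internally disjoint paths between its ends. Its $j$-th path has one vertex $y_e$ of deletion cost one for each edge $e\in E_{ij}$ incident to $u$. These vertices alternate with undeletable *junctions*, which include the ends of the block.

Let $e^-$ and $e^+$ be the junctions just before and after $y_e$. The $j$-th paths of the blocks of $A_i$ form an $s$–$t$ path $P_{ij}$.

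Take two copies $\Gamma'$ and $\Gamma''$, and identify $s'$ with $t''$ and $t'$ with $s''$. For each edge $e$, add a vertex $x_e$ of deletion cost one, joined to $(e^-)'$ by an edge of weight one. Give connection cost one to
$$\{v',v''\}\ \text{ for every junction }v,\qquad\{x_e,(e^+)''\}\ \text{ for every edge }e .$$
This is the *left half*. Build the *right half* in the same way with the two sides of the bipartite graph exchanged, reusing only the vertices $x_e$. All other connection costs are zero. Set $b=5q^2$.

*A biclique gives distance at least 3.* For each biclique edge $e$, delete $x_e$ and the four copies of $y_e$. The zero-weight edges of each half then form two components. For each junction $v$, the copies $v'$ and $v''$ lie in different components. So do $(e^-)'$ and $(e^+)''$ whenever $x_e$ survives.

Contract the four components. The resulting graph is bipartite, and each surviving $x_e$ is adjacent to exactly one component of each half. Hence the two components of a half are at distance at least 4, and $x_e$ is at distance at least 3 from each component not adjacent to it. Every surviving pair of positive cost is therefore at distance at least 3.

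*Distance greater than 1 gives a biclique.* Suppose a feasible $D$ leaves no pair of positive cost within distance 1. Because $\{s',s''\}=\{s',t'\}$ has positive cost, $D$ meets both copies of $P_{ij}$ in each half.

Suppose that, in one half, it meets them in exactly two vertices, $y'_e$ and $y''_f$. If $e\ne f$, take a junction $v$ between $y_e$ and $y_f$. Then $v'$ and $v''$ are at distance zero, through $s'=t''$ or through $t'=s''$. So $e=f$. Now $(e^-)'$ and $(e^+)''$ are at distance zero, which forces $x_e\in D$.

Thus $D$ contains at least five vertices indexed by $E_{ij}$. It contains exactly five only if they are $x_e$ and the four copies of $y_e$ for a single edge $e=e_{ij}$. The budget forces this for every $(i,j)$.

To separate $s'$ from $t'$, all $q$ paths of some block of $A_i$ must be cut. Hence $e_{i1},\dots,e_{iq}$ share their left endpoint. Similarly, $e_{1j},\dots,e_{qj}$ share their right endpoint. These edges form a biclique.

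*Removing the weights.* Let $n_0$ be the number of vertices, and choose an integer $L=O(n_0)$ with $\alpha(L+n_0)\le3L-1$. Replace each edge of weight one by a path of $L$ edges with undeletable interior, and count hops. Put $k=3L-1$. A biclique gives $\mathrm{opt}_k=0$. Without one, every feasible set leaves a pair of positive cost within distance $L+n_0\le k/\alpha$.

Finally, replace each undeletable vertex by $b+1$ copies of deletion cost one, duplicating its edges and connection costs. At least one copy always survives, so both conclusions persist. □

## 7. Conclusion and Future Work

With nonnegative connection costs, DCNP has a randomized fixed-parameter approximation scheme in the budget once the distance is relaxed by any factor above 3. It has none for a factor below 3 unless W[1] admits randomized FPT algorithms.

Several questions remain. Our bound on $f$ is far too large for computation, and a direct proof of Lemma 1 could reduce it. We do not settle the factor exactly 3. Theorem 2 uses connection costs of both zero and one, so the threshold could be smaller when all pairs count equally. It could also be smaller on planar graphs, which would be of interest for road networks.

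## Supplement: Proof of Proposition 1

We use ball growing, in the manner of Awerbuch and Peleg (1990), and the heavy paths of Sleator and Tarjan (1983). Put
$$\Lambda=\lceil30b/\theta\rceil,\qquad\delta=k\Lambda^{-(b^2+1)}.$$

**Lemma 6.** *Let $r_0>0$ and $r_j=\Lambda^jr_0$. In polynomial time, the vertices of a graph with at most $n$ vertices can be covered by at most $bn^{1/b}$ families of balls. For each family there is $\rho\in\{r_0,\dots,r_{b-1}\}$ such that its balls have radius $2\rho$ and are pairwise more than $(\Lambda-5)\rho$ apart.*

*Proof.* Assign each vertex $v$ an index $j<b$ with $|B(v,r_{j+1})|\le n^{1/b}|B(v,r_j)|$. One exists because the product of the $b$ ratios is at most $n$.

Fix $j$ and put $\rho=r_j$. Among the vertices with index $j$, choose a maximal set of centers at pairwise distance greater than $2\rho$. Their balls of radius $2\rho$ cover these vertices, and their balls of radius $\rho$ are disjoint.

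Color the centers greedily, in nonincreasing order of $|B(v,\rho)|$, so that centers within distance $(\Lambda-1)\rho$ get different colors. The radius-$\rho$ balls of $v$ and its earlier conflicting centers lie in $B(v,\Lambda\rho)$, and each has at least $|B(v,\rho)|$ vertices. Hence $n^{1/b}$ colors suffice. The color classes give the families. □

*Construction.* In a rooted tree, let each nonleaf vertex choose one child with a largest subtree. Edges to the other children are *light*. The *light depth* of a vertex is the number of light edges above it, which is at most $\log_2n$.

Start with $G_1=G$ and perform at most $b$ stages. In stage $i$:

1. Apply Lemma 6 to $G_i$ with $r_0=k\Lambda^{-(ib+1)}$. Choose a family, and call its parameter $\rho_i$.
2. Span each of its balls by a shortest-path tree rooted at the center.
3. Choose one integer $\ell$ between $0$ and $\log_2n$, and keep in each tree the vertices of light depth at most $\ell$. These subtrees are the *patches* of stage $i$. Their vertices of light depth exactly $\ell$ form disjoint paths in the trees, which become tracks.
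4. Obtain $G_{i+1}$ from $G_i$ by deleting the patches.

Each sequence of at most $b$ choices, including the empty one, gives a pair $(H,M)$. The set $M$ consists of the vertices of these tracks, and the track edges get weight zero in $H$. Join any other two vertices by an edge of weight $\lfloor d/\delta\rfloor+1$, where $d$ is the least length of a path between them in $G$ with no interior vertex in $M$. Omit the edge if there is no such path. The list has at most $(b+1)\,n\,(b(1+\log_2n))^b$ entries, which is a bounded factor times $n^2$.

*Covering a deletion set.* Let $|D|\le b$. While $G_i$ contains a vertex of $D$, choose a family that covers one. Let $\ell$ be the least light depth of a vertex of $D$ in that family's trees. Every vertex of $D$ in the new patches then lies on a track, and there is at least one. After at most $b$ stages, $D\subseteq M$.

*Straightening walks.* Now fix any listed pair and any $D\subseteq M$ with $|D|\le b$. Call the components of the patch trees, after deleting $D$, *pieces*. A track vertex has at most one child in its patch. Hence a patch containing $j$ vertices of $D$ has at most $j+1$ pieces. A path in a piece of stage $i$ has length at most $4\rho_i$ and meets $M$ in at most two track segments.

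Given a walk in $G-D$, take the first piece it meets. Replace everything between its first and last visits to that piece by the path inside the piece, and continue from there. The *straightened* walk visits distinct pieces, each in one stretch. Its other edges come from the original walk and are not track edges.

Let $L$ be its length, let $L'=\max\{L,k\}$, and let $n_i$ count its pieces of stage $i$. We claim that
$$\delta+\sum_in_i(4\rho_i+2\delta)\le\theta L'. \tag{4}$$

Put $\Delta_i=(\Lambda-5)\rho_i$ and $s_i=1+n_1+\dots+n_i$, with $s_0=1$. List the visited pieces of stage at most $i$ in order, and classify those of stage $i$ by their predecessor in the list.

- At most $s_{i-1}$ come first or follow a piece of an earlier stage.
- At most $b$ follow another piece of the same patch.
- Each remaining one follows a piece of a different patch of stage $i$. The walk between the two lies in $G_i$, so it is longer than $\Delta_i$. There are at most $L/\Delta_i$ of these.

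Thus $s_i\le2s_{i-1}+b+L/\Delta_i$. The choice of radii gives $k/\Delta_i\ge\Lambda\ge b+2$ and $\Delta_i\le\Delta_{i-1}/4$. By induction, $s_i\le4L'/\Delta_i$. Since $\delta\le\rho_i$, the left side of (4) is at most
$$\delta+\frac{24bL'}{\Lambda-5}\le\frac{25bL'}{\Lambda-5}\le\theta L'.$$

*Property 1.* If $u$ and $v$ are disconnected in $H-D$, there is nothing to prove. Otherwise, expand a shortest path of $H-D$ into a walk of $G-D$. Its edges off the tracks have total length at most $\delta\,\mathrm{dist}_{H-D}(u,v)$. Straighten it. Since $L\ge\mathrm{dist}_{G-D}(u,v)>k$, inequality (4) gives
$$\delta\,\mathrm{dist}_{H-D}(u,v)\ge(1-\theta)L>(1-\theta)k.$$

*Property 2.* Straighten a shortest path of $G-D$, of length $d\le k/3$. By (4), $L\le d+\theta L'$, which forces $L\le k$ because $\theta\le1/2$.

The straightened walk consists of at most $2\sum_in_i$ track segments and at most $1+2\sum_in_i$ subwalks with no interior vertex in $M$. Replace each subwalk by an edge of $H$, or discard it if its ends coincide. Each replacement adds at most $\delta$ after rescaling. By (4),
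$$\delta\,\mathrm{dist}_{H-D}(u,v)\le d+\delta+\sum_in_i(4\rho_i+2\delta)\le d+\theta k.\qquad\square$$
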